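\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}

\newcommand{\U}{\mathcal{U}}
\newcommand{\upto}{\upharpoonright}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cs}{2^{\omega}}
\newcommand{\str}{2^{<\omega}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{A Short Proof of the Levin-Schnorr Theorem for $\alpha$-Length Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\alpha$-length of a binary string is its total cost when one symbol costs $1$ and the other costs $\alpha$. For computable $\alpha\geq 1$, the generalized Levin-Schnorr theorem of Fraize and Porter characterizes Martin-L\"of randomness for a computable nondegenerate Bernoulli measure by the $\alpha$-lengths of descriptions of initial segments. We give a short, self-contained proof that uses neither the KC theorem nor the classical Levin-Schnorr theorem. A Martin-L\"of test for such a measure can be enumerated in order of the costs of the descriptions that it requires, and in that order it suffices to take the first available description each time. The same rule yields Fraize and Porter's entropy formula for these random sequences.
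\end{abstract}

\maketitle

\section{Introduction}

The Levin-Schnorr theorem identifies the Martin-L\"of random sequences as those $X$ for which $K(X\upto n)\geq n-O(1)$, where $K$ is prefix-free Kolmogorov complexity (Levin \cite{Lev74}, Schnorr; see \cite{Cha75}). Fraize and Porter \cite{FP16} extended it to descriptions in which one symbol costs $1$ and the other costs $\alpha$. Write $\ell_\alpha$ for total cost, $K^{(\alpha)}$ for the resulting complexity, and $p_\alpha$ for the root of $x+x^\alpha=1$ in $(0,1)$. Their main theorem states that, for computable reals $\alpha,\beta\geq 1$, a sequence $X$ is Martin-L\"of random for the Bernoulli measure with parameter $p_\beta$ if and only if
\[
K^{(\alpha)}(X\upto n)\geq \frac{\log p_\beta}{\log p_\alpha}\,\ell_\beta(X\upto n)-O(1).
\]

How much coding does this theorem require? The work lies in giving cheap, pairwise incomparable descriptions to the strings of a Martin-L\"of test. The usual proofs allow the requests for descriptions to arrive in an arbitrary order, so they must keep early long descriptions from blocking later short ones. For $\alpha=1$ this is the job of the KC (Kraft-Chaitin) theorem, as in \cite[Theorem 3.2.9]{Nie09}. One maintains a list of free intervals of distinct sizes \cite{Cha75,She23} or, at a constant loss, packs the requests into $[0,1]$ and finds a large dyadic interval inside each \cite[Section 1.6]{Gac21}. Interval methods are also available for unequal costs, by work of Krause \cite{Kra62} and Mehlhorn \cite{Meh80}. The argument in \cite{FP16} passes through a measure estimate for the strings of a given $\alpha$-length, an allocation lemma, an $\alpha$-KC theorem, and the minimality of $K^{(\alpha)}$ among information content measures. (The allocation lemma is incorrect as stated; see Remark \ref{rmk-order}.)

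Our observation is that this allocation problem can be avoided, because the requests can be sorted. An effectively open set is generated by a \emph{computable} prefix-free set, which can be listed in order of cost. The whole construction is then one rule: \emph{take the first string that reaches the requested cost and extends no description already used}. This proves the theorem for all computable $\alpha,\beta\geq 1$, with no management of free space, no representation by intervals, and no counting of strings.

The ingredients are classical. Serving short requests first is the usual way to construct a code from Kraft's inequality (see \cite[Section 1]{She23}), and computable generating sets are a standard device (see \cite{DH10}). Bienvenu and Merkle's characterization of randomness by machines with decidable domain \cite{BM07} is close in spirit. The idea of taking an available string of the right $\alpha$-length appears in \cite{FP16}, as does the standard argument that randomness implies incompressibility. What we add is the use of sorting to remove the KC theorem from the proof.

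Section \ref{sec-background} fixes the definitions from algorithmic randomness. Section \ref{sec-length} recalls $\alpha$-complexity and verifies the rule above, and Section \ref{sec-MLR} proves the theorem. In Section \ref{sec-dim} we apply the rule once more to recover the entropy formula of \cite{FP16}. Result numbers from \cite{FP16} refer to the version that treats computable real costs.

\section{Background}\label{sec-background}

\subsection{Notation}
We write $\str$ for the finite binary strings, $\cs$ for the infinite binary sequences, and $X\upto n$ for the prefix of $X$ of length $n$. A string $\sigma$ has length $|\sigma|$ and contains $\#_i(\sigma)$ copies of the symbol $i$. Every string counts as a prefix and an extension of itself, and two strings are \emph{incomparable} if neither extends the other. A set is \emph{prefix-free} if its distinct members are incomparable. For $S\subseteq\str$, the set of sequences with a prefix in $S$ is $\llb S\rrb$. Logarithms are to base $2$.

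\subsection{Bernoulli measures on $\cs$}
For $q\in(0,1)$, the Bernoulli measure $\mu_q$ gives the sequences extending $\sigma$ the measure $\mu_q(\sigma)=q^{\#_1(\sigma)}(1-q)^{\#_0(\sigma)}$. We have $\mu_q(\llb S\rrb)\leq\sum_{\sigma\in S}\mu_q(\sigma)$, with equality when $S$ is prefix-free.

\subsection{Martin-L\"of randomness and prefix-free machines}
Let $\mu=\mu_q$ with $q$ computable. A \emph{$\mu$-Martin-L\"of test} is a sequence of sets $\U_k=\llb W_k\rrb$ such that the $W_k$ are uniformly computably enumerable (c.e.) and $\mu(\U_k)\leq 2^{-k}$. A sequence $X$ is \emph{$\mu$-Martin-L\"of random}, written $X\in\MLR_\mu$, if no such test has $X\in\bigcap_k\U_k$.

A \emph{prefix-free machine} is a partial computable function from strings to strings with prefix-free domain. As in \cite{FP16}, we fix a universal prefix-free machine $U$: for each prefix-free machine $M$ there is a string $\rho_M$ with $U(\rho_M\tau)=M(\tau)$ for all $\tau\in\dom(M)$.

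\section{$\alpha$-length functions and Kolmogorov complexity}\label{sec-length}

\subsection{$\alpha$-complexity}
Fix a computable real $\alpha\geq 1$. Following \cite{FP16}, define \emph{$\alpha$-length} and \emph{$\alpha$-complexity} by
\[
\ell_\alpha(\tau)=\#_1(\tau)+\alpha\cdot\#_0(\tau),
\qquad
K^{(\alpha)}(\sigma)=\min\{\ell_\alpha(\tau):U(\tau)=\sigma\}.
\]
(For the opposite convention, exchange the roles of $0$ and $1$ in descriptions, in outputs, or in both.) For integers $m$, the relation $\ell_\alpha(\tau)\geq m$ is decidable. Indeed, at worst it compares $\alpha$ with a rational number, which we do exactly if $\alpha$ is rational and by approximation otherwise.

The root $p_\alpha\in(0,1)$ of $x+x^\alpha=1$ is unique and computable, since the left side is computable and strictly increasing. It satisfies
\begin{equation}\label{eq-p}
p_\alpha^\alpha\leq\tfrac12\leq p_\alpha
\qquad\text{and}\qquad
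\mu_{p_\alpha}(\tau)=p_\alpha^{\ell_\alpha(\tau)}.
\end{equation}
Since $\ell_\alpha$ is additive, every prefix-free machine $M$ satisfies
\begin{equation}\label{eq-inv}
K^{(\alpha)}(M(\tau))\leq\ell_\alpha(\tau)+\ell_\alpha(\rho_M)\qquad\text{for all }\tau\in\dom(M).
\end{equation}

\subsection{Choosing descriptions in order of cost}
The following lemma is all the coding that we need.

\begin{lem}\label{lem-greedy}
Let $r_0\leq r_1\leq\cdots$ be a finite or infinite sequence of integers with $\sum_i p_\alpha^{r_i}<1$. Let $\tau_i$ be the first string, in length-lexicographic order, that has $\alpha$-length at least $r_i$ and extends none of $\tau_0,\dots,\tau_{i-1}$. Then $\tau_i$ exists, can be computed from $r_0,\dots,r_i$, and satisfies $\ell_\alpha(\tau_i)<r_i+\alpha$. The strings $\tau_i$ are pairwise incomparable.
\end{lem}

\begin{proof}
By (\ref{eq-p}), the strings $\tau_0,\dots,\tau_{i-1}$ cover a set of $\mu_{p_\alpha}$-measure at most $\sum_{j<i}p_\alpha^{r_j}<1$. So some infinite sequence extends none of them, and any long enough prefix of it meets both conditions on $\tau_i$. The conditions are decidable, so a search finds $\tau_i$.

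A proper prefix of $\tau_i$ also extends none of the earlier strings. As it was passed over, its $\alpha$-length is less than $r_i$. It therefore cannot be a later string $\tau_j$, whose $\alpha$-length is at least $r_j\geq r_i$. By construction no later string extends $\tau_i$, so the strings are pairwise incomparable. Finally, $\tau_i$ is nonempty because $p_\alpha^{r_i}<1$ forces $r_i>0$. Its last symbol costs at most $\alpha$, so $\ell_\alpha(\tau_i)<r_i+\alpha$.
\end{proof}

\begin{rmk}\label{rmk-order}
The order matters. Lemma 3.6 of \cite{FP16} asserts, with no condition on order, that a string of $\alpha$-length in $[j,j+1)$ can be added to a finite prefix-free set of measure $w$, keeping it prefix-free, whenever $w+p_\alpha^j\leq 1-p_\alpha$. Take $\alpha=1$, $j=2$, and the eight strings $\eta00$ with $|\eta|=3$. Then $w=1/4$ and the inequality holds, but every string of length $2$ is a proper prefix of two strings in the set. Sorting rules out this obstruction.
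\end{rmk}

\section{$K^{(\alpha)}$-incompressibility and Bernoulli randomness}\label{sec-MLR}

Fix computable reals $\alpha,\beta\geq 1$, and abbreviate
\[
p=p_\alpha,\qquad \mu=\mu_{p_\beta},\qquad
L(\sigma)=\frac{\log p_\beta}{\log p_\alpha}\,\ell_\beta(\sigma).
\]
The function $L$ is computable, and $\mu(\sigma)=p_\beta^{\ell_\beta(\sigma)}=p^{L(\sigma)}$.

\begin{dfn}[\cite{FP16}]
A sequence $X\in\cs$ is \emph{generalized $(\alpha,\beta)$-incompressible} if there is a constant $c$ such that $K^{(\alpha)}(X\upto n)\geq L(X\upto n)-c$ for all $n$.
\end{dfn}

\begin{thm}[{Fraize and Porter \cite[Theorem 4.9]{FP16}}]\label{thm-main}
Let $\alpha,\beta\geq 1$ be computable reals. A sequence $X\in\cs$ belongs to $\MLR_{\mu_{p_\beta}}$ if and only if it is generalized $(\alpha,\beta)$-incompressible.
\end{thm}

To sort a test we use a standard fact, whose proof we include.

\begin{lem}\label{lem-dec}
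For every c.e.\ set $W\subseteq\str$ there is a computable prefix-free set $R$ with $\llb R\rrb=\llb W\rrb$, uniformly in an index for $W$.
\end{lem}

\begin{proof}
Call $\sigma$ \emph{caught} if some prefix of $\sigma$ is enumerated into $W$ within $|\sigma|$ steps. This is decidable, and a sequence lies in $\llb W\rrb$ exactly when it has a caught prefix. Let $R$ consist of the caught strings with no caught proper prefix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
($\rightarrow$): The sets $W_k=\{\sigma:K^{(\alpha)}(\sigma)<L(\sigma)-\alpha k\}$ are uniformly c.e., since membership is witnessed by a halting computation and a strict inequality between computable reals. Distinct strings have distinct descriptions and $\dom(U)$ is prefix-free, so (\ref{eq-p}) gives
\[
\mu(\llb W_k\rrb)\leq\sum_{\sigma\in W_k}p^{L(\sigma)}
\leq p^{\alpha k}\sum_{\sigma\in W_k}p^{K^{(\alpha)}(\sigma)}
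\leq 2^{-k}\sum_{\tau\in\dom(U)}\mu_p(\tau)\leq 2^{-k}.
\]
Thus a random $X$ lies outside some $\llb W_k\rrb$, and we may take $c=\alpha k$.

\medskip
\noindent($\leftarrow$): Suppose that $X\in\bigcap_k\U_k$ for a $\mu$-Martin-L\"of test $(\U_k)_{k\in\omega}$. By Lemma \ref{lem-dec}, write $\U_{2k+1}=\llb R_k\rrb$ with the $R_k$ prefix-free and uniformly computable. By rounding an approximation to $L$, fix a computable function $r:\str\to\omega$ with $L\leq r\leq L+2$.

There is an integer $d$ with $|\sigma|\leq d\cdot r(\sigma)$ for all $\sigma$, because $\ell_\beta(\sigma)\geq|\sigma|$. So for $m=0,1,2,\dots$ we can compute the finite list of all $\sigma\in R_k$ with $r(\sigma)=m$. This enumerates $R_k$, uniformly in $k$, with $r$ nondecreasing. Since $p\geq 1/2$,
\[
\sum_{\sigma\in R_k}p^{r(\sigma)-2k}\leq 4^k\sum_{\sigma\in R_k}\mu(\sigma)=4^k\mu(\U_{2k+1})\leq\tfrac12 .
\]
Hence, for each $k$, Lemma \ref{lem-greedy} effectively assigns to the strings $\sigma\in R_k$ pairwise incomparable strings $\tau_{k,\sigma}$ with $\ell_\alpha(\tau_{k,\sigma})<r(\sigma)-2k+\alpha$.

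Set $M(1^k0\,\tau_{k,\sigma})=\sigma$. These inputs are pairwise incomparable and the graph of $M$ is c.e., so $M$ is a prefix-free machine. By (\ref{eq-inv}), every $\sigma\in R_k$ satisfies
\[
K^{(\alpha)}(\sigma)\leq(k+\alpha)+(r(\sigma)-2k+\alpha)+\ell_\alpha(\rho_M)\leq L(\sigma)-k+O(1),
\]
with a constant independent of $k$ and $\sigma$. As $X$ has a prefix in every $R_k$, it is not generalized $(\alpha,\beta)$-incompressible.
\end{proof}

Taking $\beta=\alpha$ gives the following statement, whose case $\alpha=1$ is the classical theorem.

\begin{cor}
Let $\alpha\geq 1$ be computable. Then $X\in\MLR_{\mu_{p_\alpha}}$ if and only if $K^{(\alpha)}(X\upto n)\geq\ell_\alpha(X\upto n)-O(1)$.
\end{cor}

\section{Effective dimension and $\alpha$-length functions}\label{sec-dim}

The Shannon-McMillan-Breiman theorem of \cite{FP16} also follows without a KC theorem. We keep the notation $p,\mu,L,r$ of the previous section and put $h(q)=-q\log q-(1-q)\log(1-q)$. The only further input is the law of large numbers for random sequences, which goes back to Martin-L\"of \cite{ML66}: if $q\in(0,1)$ is computable and $X\in\MLR_{\mu_q}$, then $\#_1(X\upto n)/n\to q$.

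\begin{thm}[{Fraize and Porter \cite[Theorem 5.1]{FP16}}]
If $\alpha,\beta\geq 1$ are computable and $X\in\MLR_{\mu_{p_\beta}}$, then
\[
\lim_{n\to\infty}\frac{K^{(\alpha)}(X\upto n)}{n}=-\frac{h(p_\beta)}{\log p_\alpha}.
\]
\end{thm}

\begin{proof}
Let $s(\sigma)=r(\sigma)+2\lceil\alpha\rceil\lceil\log(|\sigma|+2)\rceil$. Since $p^\alpha\leq 1/2$,
\[
\sum_{\sigma\in\str}p^{s(\sigma)}\leq\sum_{n\geq0}\frac{1}{(n+2)^2}\sum_{|\sigma|=n}\mu(\sigma)<1.
\]
As before, we can enumerate $\str$ with $s$ nondecreasing. Lemma \ref{lem-greedy} and (\ref{eq-inv}) then give $K^{(\alpha)}(\sigma)\leq s(\sigma)+O(1)$. Together with Theorem \ref{thm-main}, this shows that $K^{(\alpha)}(X\upto n)=L(X\upto n)+O(\log n)$. By the law of large numbers,
\[
\frac{L(X\upto n)}{n}
=\frac{\#_1(X\upto n)\log p_\beta+\#_0(X\upto n)\log(1-p_\beta)}{n\log p_\alpha}
\longrightarrow-\frac{h(p_\beta)}{\log p_\alpha}.\qedhere
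\]
\end{proof}

\end{document}
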